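# Critical Length Ratios for Global Alignment Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much longer one time series can be than another before every Global Alignment (GA) kernel treats the two as orthogonal. For all geometrically divisible local kernels with unit diagonal, we prove that the normalized GA kernel is exponentially small once the ratio of lengths exceeds 1.864. With the cosine local kernel, it can stay bounded away from zero at every ratio below $1+1/\sqrt2\approx1.707$. This second constant is the exact threshold when the shorter series varies slowly, and also when both series are periodic. It follows that Itakura's slope constraint is asymptotically lossless for all these kernels, whereas a Sakoe–Chiba band as wide as a quarter of the length is not.

## 1. Introduction

Alignment methods are meant to compare time series that unfold at different speeds. Dynamic Time Warping (DTW) does so through the best alignment (Sakoe & Chiba, 1978). The GA kernel sums over all alignments (Cuturi et al., 2007), and the negative logarithm of its normalized version is, up to scale, the soft-DTW divergence (Blondel et al., 2021). DTW can vanish on series of arbitrarily different lengths. Our aim is to find how large a difference in length a GA kernel can absorb.

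The closest earlier work is that of Cuturi (2011, §3.1), who considered the limit in which the local kernel is constant and the GA kernel is a Delannoy number. From values for lengths up to 50, he suggested that GA kernels can compare series whose lengths are within a factor of two. This evidence does not extend to long series. Normalized Delannoy numbers vanish once the lengths $n$ and $m$ differ by much more than $\sqrt n$, as follows from known asymptotics (Pemantle & Wilson, 2002). Since a constant local kernel penalizes no mismatch, one might expect the true critical ratio to be 1. We show that it is at least $1+1/\sqrt2$, and that it is smaller than 2.

Later theory has focused on positivity. Cho & Jang (2026) refute the nonnegativity of soft-DTW divergences with squared cost, and report a theorem of Tanaka that geometric divisibility is necessary for a GA kernel to be positive definite (p.d.). The class of local kernels studied below is therefore the natural one. Blondel et al. (2021) observe the effect of unequal lengths, again in the limit of a constant local kernel. We know of no earlier bound on this effect that holds for all local kernels and all inputs.

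Section 2 recalls the feature map of GA kernels. Section 3 proves the universal bound and constructs similar series of very different lengths. Section 4 determines the critical ratio exactly for two families of series, and Section 5 draws consequences for constrained alignments.

## 2. Review of Global Alignment Kernels

### 2.1. Alignments and Local Kernels

An alignment of $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf y=(y_1,\dots,y_m)$ is a path of cells from $(1,1)$ to $(n,m)$ with moves $\rightarrow\,=(1,0)$, $\uparrow\,=(0,1)$ and $\nearrow\,=(1,1)$. The GA kernel and its normalization are

$$K(\mathbf x,\mathbf y)=\sum_{\pi}\prod_{(i,j)\in\pi}\kappa(x_i,y_j),\qquad \tilde K(\mathbf x,\mathbf y)=\frac{K(\mathbf x,\mathbf y)}{\sqrt{K(\mathbf x,\mathbf x)K(\mathbf y,\mathbf y)}}.$$

**Definition 1 (Admissibility).** *A local kernel $\kappa\ge0$ is admissible if $\kappa(x,x)=1$ for all $x$ and $\kappa$ is geometrically divisible, that is, $\chi=\kappa/(1+\kappa)$ is p.d.*

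All local kernels below are admissible. The GA and triangular GA kernels in the experiments of Cuturi (2011) are examples, at any bandwidth. We write $\chi(x,y)=\langle\psi(x),\psi(y)\rangle$ and identify points that have the same feature vector. We also set

$$r=\frac1{\sqrt2},\qquad \nu=\frac1{1-r}=2+\sqrt2,\qquad \rho_\star=\frac\nu2=1+\frac1{\sqrt2}.$$

Then $\|\psi(x)\|=r$, $0\le\chi\le r^2$ and $0\le\kappa\le1$. The segment $(x_i,\dots,x_j)$ is written $\mathbf x_{i:j}$. Segments $\mathbf x^1,\dots,\mathbf x^B$ form a *chain* of $\mathbf x$ if they cover $\mathbf x$ in order, each starting either at the last index of its predecessor or at the next index.

**Lemma 1.** *For every chain, $\prod_bK(\mathbf x^b,\mathbf x^b)\le K(\mathbf x,\mathbf x)$. In particular $K(\mathbf x,\mathbf x)\ge\prod_i(1+2\kappa(x_i,x_{i+1}))\ge1$, and $K(\mathbf w,\mathbf w)\le K(\mathbf x,\mathbf x)$ for every segment $\mathbf w$ of $\mathbf x$.*

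*Proof.* Concatenating self-alignments of the segments is an injection into the self-alignments of $\mathbf x$. It preserves weights because shared cells lie on the diagonal. ■

### 2.2. Levels of the Feature Map

Let $W(k,n)$ be the set of nondecreasing surjections from $\{1,\dots,k\}$ onto $\{1,\dots,n\}$. Expanding $\kappa=\chi+\chi^2+\cdots$ in every cell gives, as in Cuturi et al. (2007),

$$K(\mathbf x,\mathbf y)=\sum_{k}\langle\Phi_k(\mathbf x),\Phi_k(\mathbf y)\rangle,\qquad \Phi_k(\mathbf x)=\sum_{\alpha\in W(k,n)}\psi(x_{\alpha_1})\otimes\cdots\otimes\psi(x_{\alpha_k}).$$

We call $k$ the *level*. For $\theta<\log2$ let

$$F_{\mathbf x}(\theta)=\log\sum_ke^{\theta k}\|\Phi_k(\mathbf x)\|^2 .$$

This is the value of $\log K(\mathbf x,\mathbf x)$ for the local kernel $\kappa_\theta=e^\theta\chi/(1-e^\theta\chi)$, and $F'_{\mathbf x}(\theta)$ is a mean level. For $0\le\theta<\log2$, the Cauchy–Schwarz inequality with weights $e^{\pm\theta k/2}$ gives the Chernoff-type bound

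$$2\log\tilde K(\mathbf x,\mathbf y)\le\int_0^\theta\big(F'_{\mathbf x}(u)-F'_{\mathbf y}(-u)\big)\,du. \tag{1}$$

## 3. On the Lengths That GA Kernels Can Compare

### 3.1. A Universal Bound

By Equation (1), it suffices to bound the mean level from above for the shorter series and from below for the longer one.

**Lemma 2.** *If $\mathbf x$ has length $n$, then $F'_{\mathbf x}(\theta)\le n/(1-re^{\theta/2})$.*

*Proof.* For $1\le t<k$, let $U_{k,t}$ be the part of the sum $\Phi_k=\Phi_k(\mathbf x)$ in which $\alpha_t=\alpha_{t+1}$. Every $\alpha$ has $k-n$ repetitions, so $\sum_tU_{k,t}=(k-n)\Phi_k$.

Deleting the repeated position is a bijection onto $W(k-1,n)$. It removes one factor $\chi\le r^2$ from each of the nonnegative terms of $\|U_{k,t}\|^2$. Hence $\|U_{k,t}\|\le r\|\Phi_{k-1}\|$. With $a_k=e^{\theta k/2}\|\Phi_k\|$, the triangle inequality gives

$$(k-n)a_k^2\le re^{\theta/2}(k-1)a_{k-1}a_k\le\tfrac12re^{\theta/2}\big((k-1)a_{k-1}^2+ka_k^2\big).$$

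Summing over $k$ yields $F'_{\mathbf x}(\theta)-n\le re^{\theta/2}F'_{\mathbf x}(\theta)$. ■

**Lemma 3.** *Let $\mu=1+\frac35\log4\approx1.8318$. If $\mathbf y$ has length $m$, then $F'_{\mathbf y}(\theta)\ge\mu m+\frac35F_{\mathbf y}(\theta)$.*

*Proof.* In this proof $\kappa$ denotes the value of $\kappa_\theta$ at a cell. A *staircase* is an alignment without $\nearrow$ moves, and its *corners* are the cells entered by $\rightarrow$ and left by $\uparrow$. Every alignment arises from exactly one staircase by replacing a subset of its corners with $\nearrow$ moves. Therefore

$$e^{F_{\mathbf y}(\theta)}=\sum_{\text{staircases}}\ \prod_{\text{corners}}(1+\kappa)\prod_{\text{other cells}}\kappa .$$

The logarithmic derivatives in $\theta$ of the two kinds of factors are $\kappa$ and $1+\kappa$. Put $\lambda=5/3$. Jensen's inequality gives

$$e^{F_{\mathbf y}(\theta)-\lambda F'_{\mathbf y}(\theta)}\le Z:=\sum_{\text{staircases}}\ \prod_{\text{corners}}(1+\kappa)e^{-\lambda\kappa}\prod_{\text{other cells}}\kappa e^{-\lambda(1+\kappa)}.$$

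Let $g=\frac12e^{-\lambda/2}$. Taking logarithms shows that it is enough to prove $Z\le g^{2m}$.

Add a move $\uparrow$ before the first cell and a move $\rightarrow$ after the last. Each staircase now has exactly one more turn of type $\uparrow\rightarrow$ than it has corners. Multiply the weight of every corner by $g$, and that of every opposite turn by $1/g$. This changes $Z$ into $Z/g$. Since $e^{-\lambda}=4g^2$, the weight of a cell becomes an entry of $gG$, where

$$G=e^{-\lambda\kappa}\begin{pmatrix}1+\kappa&4g\kappa\\4g\kappa&4\kappa\end{pmatrix}.$$

The rows correspond to entering by $\rightarrow,\uparrow$ and the columns to leaving by $\uparrow,\rightarrow$. A staircase has $2m-1$ cells, so $Z=g^{2m}Z_G$, where $Z_G$ sums the products of entries of the matrices $G$ along staircases.

We claim that $\|G\|\le1$ for every $\kappa\ge0$. This is clear for $\kappa=0$. As $G$ is symmetric with nonnegative entries, it suffices to show that $I-G$ is positive semidefinite. For $s=\lambda\kappa>0$, this holds if

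$$f_1(s)=\lambda\frac{e^s-1}{s}-1\quad\text{and}\quad f_2(s)=\lambda\frac{e^s}{s}-4$$

are positive and $f_1f_2\ge16g^2=4e^{-5/3}$, a number below $0.756$. The function $f_1$ increases, while $f_2$ decreases to its minimum at $s=1$. The following bounds prove the claim.

| Range of $s$ | $f_1\ge$ | $f_2\ge$ | $f_1f_2\ge$ |
|---|---|---|---|
| $(0,1/2]$ | 0.66 | 1.49 | 0.98 |
| $[1/2,3/4]$ | 1.16 | 0.70 | 0.81 |
| $[3/4,\infty)$ | 1.48 | 0.53 | 0.78 |

We finish with the usual energy estimate for a scattering network. Attach to each edge of the grid the total $G$-weight of the partial staircases ending with that edge, starting from the value 1 on the added entering edge. The cells of an antidiagonal have disjoint incoming edges and disjoint outgoing edges, and each cell applies a contraction. The Euclidean norm of the edge values therefore never increases from one antidiagonal to the next, and $Z_G\le1$. ■

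**Theorem 1.** *For every admissible local kernel and all series $\mathbf x,\mathbf y$ of lengths $n,m$,*

$$\tilde K(\mathbf x,\mathbf y)\le\exp\Big(-\frac{(m-1.864\,n)_+^2}{5m}\Big).$$

*Proof.* Since $\nu/\mu<1.864$, we may assume that $\Delta=\mu m-\nu n>0$. Let $\theta=\Delta/(3.5m)$, so that $\theta<2/\nu<\log2$, and let $0\le u\le\theta$.

The diagonal alignment gives $F_{\mathbf y}(-u)\ge-m\log(2e^u-1)\ge-2mu$. By Lemma 3, $F'_{\mathbf y}(-u)\ge\mu m-1.2\,mu$.

Because $\mu\nu/2<3.5$, we have $\nu n=m(\mu-3.5\theta)\le\mu m(1-\nu u/2)$. Lemma 2 and the inequality $e^{u/2}\le1/(1-u/2)$ then give

$$F'_{\mathbf x}(u)\le\nu n+\frac{\nu n}{1-\nu u/2}\cdot\frac{(\nu-1)u}{2}\le\nu n+2.3\,mu.$$

The integrand in Equation (1) is thus at most $-\Delta+3.5\,mu$, and $\log\tilde K\le-\Delta^2/(14m)$. It remains to note that $\mu^2/14>1/5$. ■

### 3.2. Comparison with a Constant Series

Fix a point $o$, let $o^n$ be the constant series of length $n$, and let $\hat o=\psi(o)/r$. Given $\mathbf y$, set

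$$p_j=\langle \hat o,\psi(y_j)\rangle\in[0,r],\qquad R_j=\frac{p_j}{1-p_j},\qquad Q_{\mathbf y}=\prod_jR_j.$$

Let $T_{\mathbf y}$ be a sum of independent geometric variables with laws $(1-p_j)p_j^{k-1}$, $k\ge1$. When $\mathbf y=o^n$ we write $S_n$ for this sum, and $Q_{\mathbf y}=R^n$ with $R=1+\sqrt2$. Each summand of $S_n$ has mean $\nu$ and variance $v=\nu R$.

By definition of $\Phi_k$, we have $\langle \hat o^{\otimes k},\Phi_k(\mathbf y)\rangle=Q_{\mathbf y}\,\mathbb P(T_{\mathbf y}=k)$, and $\Phi_k(o^n)$ is a multiple of the unit vector $\hat o^{\otimes k}$. Taking all sums independent and marking copies with a prime, we obtain

$$K(o^n,\mathbf y)=R^nQ_{\mathbf y}\,\mathbb P(S_n=T_{\mathbf y}),\qquad K(\mathbf y,\mathbf y)\ge Q_{\mathbf y}^2\,\mathbb P(T_{\mathbf y}=T'_{\mathbf y}), \tag{2}$$

with equality on the right when $\mathbf y=o^m$.

We use the local limit theorem (Petrov, 1975, Ch. VII). Let $S$ be a sum of independent integer variables drawn from a fixed finite family of laws of span one and finite variance. If $S$ has mean $M$ and variance $V\to\infty$, then

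$$\sqrt{2\pi V}\,\mathbb P(S=0)=e^{-M^2/2V}+o(1).$$

In particular, as $n,m\to\infty$ the normalized Delannoy numbers satisfy

$$\tilde K(o^n,o^m)=\exp\Big(-\frac{(m-n)^2}{\sqrt2\,(m+n)}\Big)+o(1).$$

### 3.3. Trills and Chords

A constant series can be much closer to a longer oscillating series than to a longer copy of itself. Consider the cosine local kernel $\kappa(x,y)=\langle x,y\rangle/(2-\langle x,y\rangle)$ on unit vectors with nonnegative coordinates. It is admissible, with $\psi(x)=rx$. Let

$$a=(1,0),\qquad b=(0,1),\qquad c=(a+b)/\sqrt2 .$$

We call $c^n$ a *chord*, and the alternating series $\mathbf t_q=(a,b,a,b,\dots)$ of length $q$ a *trill*.

**Theorem 2.** *Let $1\le\rho<\rho_\star$. For the cosine local kernel there are series $\mathbf y_n$ of length $\lfloor\rho n\rfloor$ such that*

$$\liminf_{n\to\infty}\tilde K(c^n,\mathbf y_n)\ge0.45\,(\rho_\star-\rho)^{1/4}.$$

*At the ratio $\rho_\star$ itself, $\tilde K(c^n,\mathbf t_{\lfloor\rho_\star n\rfloor})=\Theta(n^{-1/4})$.*

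*Proof.* Let $m=\lfloor\rho n\rfloor$, $l=\lfloor(\nu n-2m)/\sqrt2\rfloor\le n$ and $q=m-l$. Let $\mathbf y=\mathbf t_qc^l$, and apply Equation (2) with $o=c$.

Each point of the trill has $p_j=1/2$. It therefore has $R_j=1$ and contributes mean 2 and variance 2 to $T_{\mathbf y}$. So $Q_{\mathbf y}=R^l$, and the mean $2q+\nu l$ of $T_{\mathbf y}$ lies in $[\nu n-\sqrt2,\nu n]$. Its variance is $2q+vl\le R(2q+\nu l)\le vn$. The local limit theorem gives

$$K(c^n,\mathbf y)\ge(1+o(1))\frac{R^{n+l}}{\sqrt{4\pi vn}},\qquad K(c^n,c^n)\sim\frac{R^{2n}}{\sqrt{4\pi vn}}.$$

Since $\kappa(a,b)=0$, a self-alignment of $\mathbf y$ with nonzero weight follows the diagonal up to $(q,q)$. As $\kappa\le1$,

$$K(\mathbf t_qc^l,\mathbf t_qc^l)\le K(c^{l+1},c^{l+1})\sim\frac{R^{2l+2}}{\sqrt{4\pi vl}}. \tag{3}$$

Thus $\tilde K\ge(1+o(1))R^{-1}(l/n)^{1/4}$. The first claim follows because $l/n\to\sqrt2(\rho_\star-\rho)$ and $2^{1/8}/R>0.45$.

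For the pure trill, $K(\mathbf y,\mathbf y)=Q_{\mathbf y}=1$, so $\tilde K=\mathbb P(S_n=T_{\mathbf y})/\mathbb P(S_n=S_n')^{1/2}$. Both probabilities are $\Theta(n^{-1/2})$. ■

At ratio $3/2$, for instance, the similarity eventually exceeds $0.3$, while that of two constant series of the same lengths tends to zero.

## 4. Exact Critical Ratios

In Theorem 2 the shorter series is constant, and at the ratio $\rho_\star$ both series are periodic. We now show that $\rho_\star$ cannot be exceeded in either setting.

### 4.1. Slowly Varying Series

Define the *roughness* of $\mathbf x$ as $\frac1n\sum_{i<n}(1-\kappa(x_i,x_{i+1}))$. For continuous $\kappa$, it tends to zero along finer and finer samplings of a continuous curve.

**Theorem 3.** *For every $\rho>\rho_\star$ there are $\eta,\gamma,C>0$ with the following property. For every admissible local kernel, every $\mathbf x$ of length $n$ and roughness at most $\eta$, and every $\mathbf y$ of length $m\ge\rho n$, we have $\tilde K(\mathbf x,\mathbf y)\le Ce^{-\gamma m}$.*

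*Proof.* **Constant series.** Let $\mathbf x=o^n$ and $r<\zeta<1$. We have $\mathbb P(S_n=T_{\mathbf y})\le\mathbb E\zeta^{-S_n}\,\mathbb E\zeta^{T_{\mathbf y}}$, where $\mathbb E\zeta^{-S_n}=\big(\frac{1-r}{\zeta-r}\big)^n$. The weighted AM–GM inequality gives $1+(1-\zeta)R_j\ge(2-\zeta)R_j^{(1-\zeta)/(2-\zeta)}$, whence

$$Q_{\mathbf y}\,\mathbb E\zeta^{T_{\mathbf y}}=\prod_j\frac{\zeta R_j}{1+(1-\zeta)R_j}\le\Big(\frac{\zeta}{2-\zeta}\Big)^m\max(1,Q_{\mathbf y}).$$

A positive integer variable of mean at most $M$ has at least half of its mass on at most $2M$ points. Two independent copies thus agree with probability at least $1/(8M)$. Equation (2) and Lemma 1 now give

$$K(\mathbf y,\mathbf y)\ge\frac{\max(1,Q_{\mathbf y})^2}{8\nu m},\qquad K(o^n,o^n)\ge\frac{R^{2n}}{8\nu n}.$$

Put $e^{-\theta}=\zeta/(2-\zeta)$. As $\zeta\to1$, we have $\log\frac{1-r}{\zeta-r}\sim\rho_\star\theta$. Fix $\rho_\star<\rho'<\rho''<\rho$. For some $\theta\in(0,1/40]$ depending only on $\rho'$, and all $n,m$,

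$$\tilde K(o^n,\mathbf y)\le28\sqrt{nm}\;e^{\theta(\rho'n-m)}. \tag{4}$$

**Blocks.** Cut $\mathbf x$ into $B=\lceil n/L\rceil$ disjoint blocks $\mathbf x^b$ of length $L$, the last possibly shorter. An alignment splits into alignments of these blocks with a chain $\mathbf y^1,\dots,\mathbf y^B$ of $\mathbf y$. By Lemma 1,

$$\tilde K(\mathbf x,\mathbf y)\le\sum_{\text{chains}}\prod_b\tilde K(\mathbf x^b,\mathbf y^b).$$

A chain is determined by $B-1$ binary choices and by its lengths, whose sum is at least $m$. Hence

$$\tilde K(\mathbf x,\mathbf y)\le e^{-\theta m}\prod_b2H(\mathbf x^b),\qquad H(\mathbf u)=\sum_{k\ge1}e^{\theta k}\sup_{|\mathbf w|=k}\tilde K(\mathbf u,\mathbf w).$$

For $k>4L$, Theorem 1 bounds the supremum by $e^{-k/20}$, so these terms contribute at most 40. Thus $H\le44Le^{4\theta L}$ for every block.

Call a block $\mathbf u$ *good* if it has length $L$ and $\kappa(u_i,u_{i+1})\ge1-\varepsilon$ throughout. By the triangle inequality for $\psi$, all values $\kappa(u_i,u_j)$ in a good block tend to 1 as $\varepsilon\to0$, uniformly in the kernel. So does $\tilde K(\mathbf u,u_1^L)$. Choose $\varepsilon=\varepsilon(L)$ so that the normalized feature vectors of $\mathbf u$ and $u_1^L$ are within $e^{-4\theta L}$ of each other. Equation (4) then gives

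$$H(\mathbf u)\le4L\big(56Le^{\theta\rho'L}+1\big)+40\le268L^2e^{\theta\rho'L}.$$

At most $\eta n/\varepsilon+1$ blocks are not good, so

$$\tilde K(\mathbf x,\mathbf y)\le(536L^2)^{n/L+1}\exp\big(-\theta m+\theta\rho'n+4\theta L(\eta n/\varepsilon+1)\big).$$

Taking $L$ large and then $\eta$ small makes this at most $Ce^{-\theta(m-\rho''n)}\le Ce^{-\theta(1-\rho''/\rho)m}$. ■

### 4.2. Periodic Series

Call an infinite sequence $\mathbf u$ *detached* if $\kappa(u_i,u_{i+1})=0$ for all $i$, as in a trill. Among periodic sequences, a critical ratio above 1 requires a detached one.

**Theorem 4.** *Let $\mathbf u,\mathbf v$ be periodic sequences. The constants $C,\gamma>0$ below may depend on $\kappa,\mathbf u,\mathbf v$ and $\rho$.*

1. *If $\rho>\rho_\star$, then $\tilde K(\mathbf u_{1:n},\mathbf v_{1:m})\le Ce^{-\gamma m}$ whenever $m\ge\rho n$.*
2. *If neither sequence is detached, the same holds for every $\rho>1$.*
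3. *If neither is detached and $\mathbf v$ is not a shift of $\mathbf u$, then $\tilde K(\mathbf u_{1:n},\mathbf v_{1:m})\le Ce^{-\gamma(n+m)}$ for all $n,m$.*

The proof views $\Phi_k$ as a matrix product state. Its third step is the standard argument behind the uniqueness theorem for such states (Fannes et al., 1992; Pérez-García et al., 2007).

*Proof.* A detached series $\mathbf w$ has a single self-alignment of nonzero weight, so $F'_{\mathbf w}(\theta)=|\mathbf w|/(1-e^\theta/2)$. If $\mathbf v$ is detached, Lemma 2 bounds the integrand of Equation (1) by $\nu n-2m+O(mu)$. If $\mathbf u$ is detached, Lemma 3 bounds it by $2n-\mu m+O(mu)$. In both cases a small fixed $\theta$ proves statement 1. From now on neither sequence is detached.

**Transfer matrices.** Let $P,P'$ be the least periods. Let $J,J'$ be the cyclic shift matrices of these sizes, with $J_{i,i+1}=1$. For $h$ in the span of the feature vectors of both sequences, put

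$$D(h)=\operatorname{diag}\big(\langle h,\psi(u_i)\rangle\big),\qquad A(h)=D(h)(I+zJ).$$

Define $D',A'$ likewise from $\mathbf v$ and $z'$. Summing over an orthonormal basis, let $E_{\mathbf{uv}}(z,z')$ be the map $X\mapsto\sum_hA(h)XA'(h)^\top$ on $P\times P'$ matrices. Its entries $\chi(u_i,v_j)(I+zJ)_{ii'}(I+z'J')_{jj'}$ are nonnegative. Applied to the all-ones matrix, it satisfies

$$\sum_{k\ge1}(E_{\mathbf{uv}}^k\mathbf 1)_{ij}=(1+z)(1+z')\sum_{n,m\ge1}z^{n-1}z'^{\,m-1}K(\mathbf u_{i:i+n-1},\mathbf v_{j:j+m-1}). \tag{5}$$

All these series converge exactly when the spectral radius $\operatorname{spr}E_{\mathbf{uv}}(z,z')$ is below 1.

By Lemma 1 and Fekete's lemma, $K(\mathbf u_{1:n},\mathbf u_{1:n})^{1/2n}$ has a finite limit $1/z_{\mathbf u}$, and each segment $\mathbf w$ of length $n$ has $K(\mathbf w,\mathbf w)\le z_{\mathbf u}^{-2(n+2P)}$. Since $\mathbf u$ is not detached, Lemma 1 also gives $z_{\mathbf u}<1$. The Cauchy–Schwarz inequality and Equation (5) show that $\operatorname{spr}E_{\mathbf{uu}}(z,z)<1$ for $z<z_{\mathbf u}$. By continuity, it is at most 1 at $z_{\mathbf u}$. The same holds for $\mathbf v$.

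Set $z=z_{\mathbf u}$ and $z'=z_{\mathbf v}$. If $\operatorname{spr}E_{\mathbf{uv}}(z,z')<1$, then Equation (5) still converges at $(ze^\delta,z'e^\delta)$ for some $\delta>0$. This gives $\tilde K\le Ce^{-\delta(n+m)/2}$ and all three statements. Otherwise, by the Perron–Frobenius theorem, $E_{\mathbf{uv}}$ has a real eigenvalue $\sigma\ge1$.

**The matrices $A(h)$ generate the full matrix algebra.** Let $h_0$ be the sum of all the feature vectors involved. Then $D(h_0)$ has a positive diagonal, and $A(h_0)$ is invertible because $z<1$. The algebra therefore contains $A(h)A(h_0)^{-1}=D(h)D(h_0)^{-1}$.

Two diagonal entries of these matrices agree for all $h$ only if the corresponding feature vectors are positively proportional, hence equal. So for each point $o$ the algebra contains the projection onto the coordinates $\{i:u_i=o\}$. It then contains $D(h_0)^{-1}$, and thus $J$. Because $P$ is the least period, products of conjugates of these projections by powers of $J$ isolate every coordinate. Together with $J$ they generate all matrices. The same holds for $A'$.

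**An intertwiner.** By Brouwer's theorem, $E_{\mathbf{uu}}$ has a nonzero positive semidefinite eigenvector $Y$, with eigenvalue in $(0,1]$. The range of $Y$ is invariant under every $A(h)$, so $Y$ is invertible. The matrices $\hat A(h)=Y^{-1/2}A(h)Y^{1/2}$ satisfy $\sum_h\hat A(h)\hat A(h)^\top\preceq I$. Define $\hat A'$ likewise.

Take $X$ of operator norm 1 with $\sum_h\hat A(h)X\hat A'(h)^\top=\sigma X$. For a unit vector $\xi$ in the subspace $\mathcal V=\{\xi:\|X\xi\|=\|\xi\|\}$,

$$\sigma=\sum_h\langle\hat A(h)^\top X\xi,\;X\hat A'(h)^\top\xi\rangle\le1$$

by the Cauchy–Schwarz inequality. Equality must hold, which forces $\hat A(h)^\top X\xi=X\hat A'(h)^\top\xi$ and $\hat A'(h)^\top\xi\in\mathcal V$. By the previous step, $\mathcal V$ is the whole space. Transposing and undoing the similarities gives a matrix $Z\ne0$ with $ZA(h)=A'(h)Z$ for all $h$.

It follows that $ZD(h)D(h_0)^{-1}=D'(h)D'(h_0)^{-1}Z$, so $Z_{ji}\ne0$ implies $u_i=v_j$. Hence $ZD(h_0)=D'(h_0)Z$, and therefore $zZJ=z'J'Z$. Thus $Z_{ji}\ne0$ implies $Z_{j+1,i+1}\ne0$, and $\mathbf v$ is a shift of $\mathbf u$. This proves statement 3.

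**Shifts.** After relabeling, $E_{\mathbf{uv}}=E_{\mathbf{uu}}$, with spectral radius 1 at $(z,z)$. By the previous step, an eigenvector $X$ for this eigenvalue commutes with every $\hat A(h)^\top$, so it is scalar. There is no Jordan block, since $X\mapsto\sum_h\hat A(h)X\hat A(h)^\top$ does not increase the operator norm. The eigenvalue is therefore simple, and the spectral radius is differentiable at $(z,z)$.

Its two partial derivatives are equal by symmetry. They are positive because $s\mapsto\log\operatorname{spr}E_{\mathbf{uu}}(ze^s,ze^s)$ is convex (Kingman, 1961), negative for $s<0$ and zero at $s=0$. For $1<\rho'<\rho$ and small $\delta>0$, Equation (5) thus converges at $(ze^{-\rho'\delta},ze^\delta)$. Consequently

$$K(\mathbf u_{1:n},\mathbf v_{1:m})\le Cz^{-n-m}e^{-\delta(m-\rho'n)}.$$

Normalizing proves statements 1 and 2. ■

## 5. Constrained Alignments

### 5.1. Itakura's Parallelogram

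Restricting DTW to a fixed region can change its value drastically, even on series that are very close (Kuszmaul, 2019). For GA kernels, the slope-two region of Itakura (1975) is safe once it is given a logarithmic margin.

Let $\mathcal P_w$ be the set of cells $(i,j)$ such that, in each of the pairs $(i,j)$ and $(n+1-i,m+1-j)$, the larger entry is at most $w$ plus twice the smaller. Let $K_w$ sum over the alignments contained in $\mathcal P_w$.

**Corollary 1.** *For every admissible local kernel, all $\mathbf x,\mathbf y$ and all $w\ge0$,*

$$0\le\frac{K(\mathbf x,\mathbf y)-K_w(\mathbf x,\mathbf y)}{\sqrt{K(\mathbf x,\mathbf x)K(\mathbf y,\mathbf y)}}\le3nm\,e^{-w/20}.$$

*Proof.* The alignments through a cell $(i,j)\ne(n,m)$ have total weight $K(\mathbf x_{1:i},\mathbf y_{1:j})\sum K(\mathbf x_{i':n},\mathbf y_{j':m})$, where the sum is over at most three successors $(i',j')$. By the Cauchy–Schwarz inequality and Lemma 1, their normalized weight is at most

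$$3\tilde K(\mathbf x_{1:i},\mathbf y_{1:j}). \tag{6}$$

This bound is trivial at $(n,m)$. If $j>2i+w$, then $j-1.864\,i>0.068\,j+0.932\,w$, whose square is at least $jw/4$. Theorem 1 then bounds Expression (6) by $3e^{-w/20}$. Exchanging the series and reversing time covers the other cells outside $\mathcal P_w$, and we sum over these cells. ■

When $n=m$ and $w=o(n)$, this region contains about a third of the cells. The corollary also applies to the two normalizing terms.

### 5.2. Sakoe–Chiba Bands

**Corollary 2.** *For the cosine local kernel there are pairs of series of equal length $N\to\infty$ whose normalized GA kernel is bounded away from zero, but for which the alignments inside the band $|i-j|<\beta N$ contribute exponentially little whenever $\beta<1/(1+2\sqrt2)\approx0.261$.*

*Proof.* Let $q=\lfloor\rho_\star n\rfloor$, $\mathbf x=c^n\mathbf t_q$ and $\mathbf y=\mathbf t_qc^n$. By Equation (3) and time reversal, both self-kernels are $O(R^{2n}/\sqrt n)$. Keep only the alignments that leave a cell $(n,q+j)$ by a $\nearrow$ move, for some $0\le j\le\sqrt n$. Equation (2) and the local limit theorem give

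$$K(\mathbf x,\mathbf y)\ge\sum_{0\le j\le\sqrt n}K(c^n,\mathbf t_qc^j)\,K(\mathbf t_q,c^{n-j})=\Omega(R^{2n}/\sqrt n).$$

Now $1/(1+2\sqrt2)=(\rho_\star-1)/(\rho_\star+1)$. An alignment inside the band therefore visits a cell $(n,j)$ with $j\le(\rho_\star-\delta)n$, for some $\delta=\delta(\beta)>0$. By Expression (6), each such cell carries normalized weight at most $3\,\mathbb P(S_n=T_{\mathbf t_j})/\mathbb P(S_n=S'_n)^{1/2}$. The means of $S_n$ and $T_{\mathbf t_j}$ differ by at least $2\delta n$, so Chernoff's bound makes this exponentially small, uniformly in $j$. ■

### 5.3. Discussion

A factor of two is a valid universal limit on the lengths that GA kernels can compare, and it cannot be lowered below $\rho_\star$. For arbitrary pairs of series we have only located the critical ratio between $\rho_\star$ and 1.864. We conjecture that it equals $\rho_\star$. Lemma 3 makes no use of positive definiteness, and a lower bound $F'_{\mathbf y}(-u)\ge(2-o(1))m$, uniform as $u\to0$, would close the gap.

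Theorem 2 relies on the linear relation between $a$, $b$ and $c$, and does not cover the Gaussian-based local kernel of Cuturi (2011). That kernel is strictly positive, so by Theorem 4 its critical ratio on fixed periodic sequences, at a fixed bandwidth, is 1. Finally, our bounds concern long series. At $m=2n$ the exponent in Theorem 1 is only about $m/1000$, which says little at the lengths of common benchmarks.
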